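# A Short Proof of Efficiency and Multiple Robustness for Nonparametric Motion Control

Claude

*Autonomous unpublished manuscript*

**Summary.** Head motion distorts measurements of functional connectivity, and discarding the participants who move can bias comparisons between diagnostic groups. The MoCo estimator of Ran, Shultz, Risk and Benkeser keeps every participant and standardizes motion instead. Its main guarantee is asymptotic linearity, with the efficient influence function, under product-rate conditions on the nuisance estimates. We give a short proof of this theorem, of the formula for the efficient influence function, and of multiple robustness. All three follow from one identity for the conditional bias, obtained by holding the estimated motion distribution fixed. We also state the regularity conditions that the original proof uses implicitly, and show by example that the theorems fail without them.

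**Key words:** Efficient influence function; Multiple robustness; One-step estimation; Stochastic intervention.

## 1. Introduction

Movement during a resting-state scan produces correlations between brain regions that can be mistaken for neural signal (Power et al., 2014). Excluding high-motion scans reduces these artifacts, but in studies of autism spectrum disorder (ASD) it also changes the population being studied (Nebel et al., 2022). Ran et al. (2024) therefore compare diagnostic groups after standardizing motion to a common tolerable distribution. They derive the efficient influence function of the resulting parameter and show that its one-step estimator, MoCo, is multiply robust and asymptotically efficient.

The parameter has the form of an interventional mean with an intermediate confounder. Efficiency theory for such means was developed by Díaz et al. (2021) and Benkeser and Ran (2021). Liu et al. (2024) treat them by sequential regression, using an auxiliary copy of the confounder and hence a different estimator. The closest recent work is that of Ham et al. (2026) on cluster-randomized trials. The two products in their rate condition (8) correspond to the two bracketed terms of our Lemma 1 when treatment probabilities are known, and they also allow the influence function estimate to have an incorrect limit. Their result does not cover MoCo, which estimates both the diagnosis and the inclusion probabilities.

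The proof of Ran et al. contains two long calculations. First, the influence function is assembled from four conditional scores. Second, the bias of the estimator is expanded around the true density ratio and regrouped, through ten numbered expressions, into four remainder terms.

Our objective is a proof that needs neither calculation. We (i) average the true regression against the *estimated* motion distribution, which gives a three-term remainder in two substitutions and never introduces the true density ratio; (ii) bound this remainder once, for both consistency and asymptotic linearity; and (iii) obtain the efficient influence function by applying the same identity to a perturbed law.

The tools have precedents. Rudolph et al. (2017) treat an estimated mediator distribution as fixed. One of our two substitutions is the usual identity behind augmented inverse probability weighting (Robins et al., 1994). That a second-order expansion identifies the efficient influence function is a known principle (Kennedy et al., 2023, Lemma 2; see also Chen et al., 2026), and we prove the case we need. Beyond elementary probability, the proofs quote only one textbook lemma on Donsker classes.

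The printed statements of Ran et al. omit some conditions on which their proofs rely. Section 2.3 lists these conditions and locates their use. Supplement S5 shows that the statements are false if any one of them is deleted. We impose no other conditions.

## 2. Methods

*Notation.* We observe $n$ independent copies of $O=(A,M,\Delta,X,Z,Y)\sim P$. Here $A\in\{0,1\}$ is diagnosis, $M$ is motion, $\Delta$ indicates passing quality control, $X$ and $Z$ are demographic and diagnosis-related covariates, and $Y$ is connectivity. Fix $a\in\{0,1\}$, suppress it in the notation, and put
$$
I=1\{A=a\},\qquad J=1\{A=0,\Delta=1\},\qquad \pi=E(I\mid X),\qquad \bar\pi=E(J\mid X).
$$
Let $f$ be the density of $M$ given $(I=1,X,Z)$, and let $g$ be the density of $M$ given $(J=1,X)$. Let $H$ be the law of $Z$ given $(I=1,X)$, and let $\mu=E(Y\mid I=1,M,X,Z)$.

Estimates carry a subscript $n$ and are held fixed inside expectations. We write $Pu=\int u\,dP$, $P_n$ for the empirical measure, and $\|\cdot\|$ for the $L^2(P)$ norm.

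### 2.1 The target parameter

For a function $u(m,x,z)$, write
$$
\langle u\rangle=\iint u(m,X,z)\,dm\,H(dz\mid X).
$$
The motion-controlled mean $\theta$ is defined by
$$
\zeta=\int g\mu\,dm,\qquad \eta=\int\mu\,dH,\qquad \xi=\langle g\mu\rangle=\langle g\eta\rangle,\qquad \theta=P\xi .
$$
Ran et al. denote $\zeta$, $\eta$ and $\xi$ by $\eta_{\mu\mid A,Z,X}$, $\eta_{\mu\mid A,M,X}$ and $\xi_{a,\eta\mid X}$. We assume their positivity condition throughout.

**(A1)** $\pi>0$, $\bar\pi>0$, and $f>0$ wherever $g>0$.

The parameter $\theta$ is the mean of $Y$ under a standardized law, and we take this mean to exist. That is, $E\langle gb\rangle<\infty$, where $b=E(|Y|\mid I=1,M,X,Z)$.

### 2.2 Efficiency theory

Let $r=g/f$, with $0/0=0$, and define
$$
\phi=\frac I\pi\{r(Y-\mu)+\zeta-\xi\}+\frac J{\bar\pi}(\eta-\xi)+\xi,\qquad D_P=\phi-\theta .
\tag{1}
$$
Statements about efficiency presuppose that $PD_P^2<\infty$.

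**Theorem 1 (Efficient influence function).** *The function $D_P$ is the efficient influence function of $\theta$ in the nonparametric model.*

Let $\phi_n$ be obtained from (1) by inserting estimates $\pi_n,\bar\pi_n,\mu_n,\zeta_n,\eta_n,\xi_n$ and $r_n=g_n/f_n$. With $\theta_n=P_n\xi_n$ and $D_n=\phi_n-\theta_n$, the one-step estimator is
$$
\theta_n^+=\theta_n+P_nD_n=P_n\phi_n .
$$
As in Ran et al., integrals involving the estimates are understood to converge absolutely. We call the estimates *compatible* if
$$
\zeta_n=\int g_n\mu_n\,dm,\qquad \xi_n=\int g_n\eta_n\,dm .
\tag{2}
$$
This holds whenever they are the nuisance parameters of a single distribution. To cover arbitrary estimates as well, put
$$
\alpha=\frac{\pi}{\pi_n},\qquad \beta=\frac{\bar\pi}{\bar\pi_n},\qquad
\kappa_n=\alpha\langle f\zeta_n-g_n\mu_n\rangle+\beta\{\langle g_n\eta_n\rangle-\xi_n\}.
$$
Since $\int f\,dm=1$, compatible estimates have $\kappa_n=0$. All of our results come from the following identity.

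**Lemma 1 (Conditional bias).** *Suppose that $\pi_n,\bar\pi_n>0$ and that $f_n>0$ wherever $g_n>0$. Then $E(\phi_n\mid X)-\xi=R_n+\kappa_n$, where*
$$
R_n=(1-\alpha)(\xi_n-\xi)+\alpha\big\langle r_n(f_n-f)(\mu_n-\mu)\big\rangle+\big\langle(g_n-g)(\alpha\eta-\beta\eta_n)\big\rangle .
\tag{3}
$$

Lemma 1 and Theorem 1 are proved in Supplements S1 and S2.

### 2.3 Inference

For each nuisance parameter $u$, write $e_u=\|u_n-u\|$, and set
$$
\rho_n=e_\pi e_\xi+e_\mu(e_f+e_g)+e_g(e_\eta+e_\pi+e_{\bar\pi}).
$$
The conditions other than (B0) keep the labels used by Ran et al.

**(B0)** *Regularity.* For some constant $C$, we have $1+g\le C\pi f$ and $|\eta|\le C$ wherever $g+g_n>0$.

**(B1)** *Boundedness.* $\pi_n,\bar\pi_n,f_n\ge\epsilon$ for some $\epsilon>0$.

**(B2)** *Partial consistency.* The seven errors in $\rho_n$ are $O_P(1)$, and those marked in some row of Table 1 are $o_P(1)$.

**(B3)** *Convergence.* $\|D_n-D_\ell\|=o_P(1)$ for a fixed function $D_\ell$.

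**(B4)** *Glivenko–Cantelli condition.* With probability tending to one, $D_n$ lies in a fixed $P$-Glivenko–Cantelli class.

**(C1)** *Product rates.* $\rho_n=o_P(n^{-1/2})$.

**(C2)** *Donsker condition.* With probability tending to one, $D_n$ lies in a fixed $P$-Donsker class.

**Table 1.** The five alternatives in (B2).

| | $e_\mu$ | $e_\eta$ | $e_\xi$ | $e_{\bar\pi}$ | $e_\pi$ | $e_g$ | $e_f$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| (B2.1) | | | | | ✓ | ✓ | ✓ |
| (B2.2) | | | ✓ | | | ✓ | ✓ |
| (B2.3) | ✓ | ✓ | | ✓ | ✓ | | |
| (B2.4) | ✓ | | | | ✓ | ✓ | |
| (B2.5) | ✓ | | ✓ | | | ✓ | |

**Theorem 2 (Multiple robustness).** *Under (B0), (B1), (B2) and (B4), $\theta_n^+-\theta=P\kappa_n+o_P(1)$. In particular, $\theta_n^+$ is consistent when the estimates are compatible.*

**Theorem 3 (Asymptotic linearity).** *Under (B0), (B1), (B3), (C1) and (C2),*
$$
\theta_n^+-\theta=(P_n-P)D_\ell+P\kappa_n+o_P(n^{-1/2}).
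\tag{4}
$$
*In particular, when the estimates are compatible and $D_\ell=D_P$,*
$$
\theta_n^+-\theta=P_nD_P+o_P(n^{-1/2}),\qquad n^{1/2}(\theta_n^+-\theta)\Rightarrow N(0,PD_P^2).
\tag{5}
$$

The proofs are in Supplements S3 and S4.

*Relation to the original statements.* The final assertions of Theorems 2 and 3 are the corresponding theorems of Ran et al. Four conditions are explicit here and implicit there.

1. Their Section S6.2 works with a distribution compatible with the nuisance estimates. This implies (2).
2. The same section bounds integrals against $dm$ and $g\,dm$, some of them weighted by $\eta$, by products of $L^2(P)$ norms. Condition (B0) supplies the constants that these steps require.
3. That section also treats a product of errors as $o_P(1)$ once one factor is. This uses the $O_P(1)$ clause of (B2).
4. Their Section S8.2 applies (B3) with $D_\ell=D_P$.

*Remark.* Theorem 2 does not need (B3). Moreover, if $r_n$ is uniformly bounded, the middle term of (3) has expectation $O(e_\mu e_f)$, so the product $e_\mu e_g$ can be deleted from $\rho_n$. Table 1 then gains a sixth row, in which only $f$, $\eta$, $\pi$ and $\bar\pi$ are estimated consistently.

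## 3. Discussion

The argument is short because the target is linear in the tolerable motion density. Replacing $g$ by $g_n$ changes $\xi$ by exactly $\langle(g_n-g)\eta\rangle$, and the term of $\phi_n$ containing $J$ estimates the negative of this change. The rest of the bias is the usual product of a weight error and a regression error, once for diagnosis and once for motion. Expanding around $g/f$ hides this structure. It creates a product of errors in $g$ and $\mu$ twice, with opposite signs, in expressions (3.8) and (3.10) of Ran et al.

Expansion (4) also applies when $\zeta_n$ and $\xi_n$ are fitted by separate pseudo-outcome regressions, as in the implementation of MoCo. Such fits need not satisfy (2). Under the assumptions of Theorem 3 with $D_\ell=D_P$, conclusion (5) holds if and only if $P\kappa_n=o_P(n^{-1/2})$. This does not follow from (C1), and we have not established it for any particular learner.

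---

# Supplementary Materials

## S1. Proof of Lemma 1

For functions $u(m,x,z)$ and $v(m,x)$, iterated expectation gives
$$
E(Iu\mid X)=\pi\langle fu\rangle,\qquad E(IuY\mid X)=\pi\langle fu\mu\rangle,\qquad E(Jv\mid X)=\bar\pi\langle gv\rangle .
\tag{S1}
$$
Apply these rules to $\phi_n$, and then use the definition of $\kappa_n$ and $g_n=r_nf_n$:
$$
\begin{aligned}
E(\phi_n\mid X)
&=\alpha\langle r_nf(\mu-\mu_n)+f\zeta_n\rangle+\beta\{\langle g\eta_n\rangle-\xi_n\}+(1-\alpha)\xi_n\\
&=\alpha\big\langle r_n\{f(\mu-\mu_n)+f_n\mu_n\}\big\rangle-\beta\langle(g_n-g)\eta_n\rangle+(1-\alpha)\xi_n+\kappa_n .
\end{aligned}
$$
Now substitute
$$
f(\mu-\mu_n)+f_n\mu_n=(f_n-f)(\mu_n-\mu)+f_n\mu
$$
and, because $g_n$ does not depend on $z$,
$$
\langle r_nf_n\mu\rangle=\langle g_n\eta\rangle=\xi+\langle(g_n-g)\eta\rangle .
$$
Subtracting $\xi$ gives the lemma. ∎

## S2. Proof of Theorem 1

Lemma 1 with exact estimates gives $P\phi=\theta$, so $PD_P=0$. Let $S$ be bounded with $PS=0$, and put $dP_t=(1+tS)\,dP$ for small $|t|$. Such scores are dense in $L^2_0(P)$, so it suffices to show that $\theta(P_t)$ has derivative $P(D_PS)$ at $t=0$. A subscript $t$ will denote a quantity computed under $P_t$.

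By Bayes' rule, passing from $P$ to $P_t$ multiplies the conditional law of any $U$ given any $V$ by
$$
\frac{1+tE(S\mid U,V)}{1+tE(S\mid V)}=1+O(t),
$$
with a constant depending only on $\sup|S|$. Thus $\pi$, $\bar\pi$, $f$, $g$ and $H$ each change by a factor $1+O(t)$. The functions $\mu$, $\eta$ and $\xi$ are integrals of $y$ against products of at most three conditional laws, so
$$
\mu_t-\mu=O(t)\,b,\qquad \eta_t-\eta=O(t)\int b\,dH,\qquad \xi_t-\xi=O(t)\langle gb\rangle .
$$

Apply Lemma 1 with $P_t$ as the true law and the nuisance parameters of $P$ as the estimates. These are compatible, and (A1) gives the required positivity. With $\alpha=\pi_t/\pi$ and $\beta=\bar\pi_t/\bar\pi$,
$$
E_t(\phi\mid X)-\xi_t=(1-\alpha)(\xi-\xi_t)+\alpha\big\langle g(1-f_t/f)(\mu-\mu_t)\big\rangle_t+\big\langle(g-g_t)(\alpha\eta_t-\beta\eta)\big\rangle_t .
$$
By the preceding bounds, each term is $O(t^2)\langle gb\rangle$. Since $\langle gb\rangle$ is integrable, averaging over $X$ under $P_t$ gives
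$$
\theta(P_t)=P_t\phi+O(t^2)=\theta+tP(D_PS)+O(t^2).\qquad ∎
$$

## S3. Proof of Theorem 2

### S3.1 Part I

We show that (B0) and (B1) imply $P|R_n|\lesssim\rho_n$, where $\lesssim$ hides a constant depending only on $C$ and $\epsilon$. By (B1),
$$
\alpha\lesssim\pi,\qquad \beta\lesssim1,\qquad |1-\alpha|\lesssim|\pi_n-\pi|,\qquad |1-\beta|\lesssim|\bar\pi_n-\bar\pi| .
$$
By Cauchy–Schwarz, the first term of (3) contributes at most a constant times $e_\pi e_\xi$.

The other two integrands vanish where $g+g_n=0$. Elsewhere (B0) gives $1+g\lesssim\pi f\le f$ and $|\eta|\lesssim1$, so
$$
\begin{aligned}
\alpha r_n|f_n-f|
&\le\alpha\Big\{\frac g{f_n}|f_n-f|+\Big(1+\frac f{f_n}\Big)|g_n-g|\Big\}
\lesssim\pi f\,\{|f_n-f|+|g_n-g|\},\\
|\alpha\eta-\beta\eta_n|
&\le|\alpha-\beta|\,|\eta|+\beta|\eta_n-\eta|
\lesssim\pi f\,\{|\pi_n-\pi|+|\bar\pi_n-\bar\pi|+|\eta_n-\eta|\}.
\end{aligned}
$$
Multiply the first line by $|\mu_n-\mu|$ and the second by $|g_n-g|$. By (S1) and Cauchy–Schwarz,
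$$
E\langle\pi f|uv|\rangle=E(I|uv|)\le\|u\|\,\|v\| .
$$
The two lines therefore contribute at most constant multiples of $e_\mu(e_f+e_g)$ and $e_g(e_\pi+e_{\bar\pi}+e_\eta)$. This proves the bound.

Since $\theta_n^+=P_n\phi_n$ and $\phi_n-D_n$ is a constant function, Lemma 1 now gives
$$
\theta_n^+-\theta=(P_n-P)D_n+P\kappa_n+O(\rho_n).
\tag{S2}
$$

### S3.2 Part II

Every row of Table 1 marks a factor in each of the six products in $\rho_n$, so (B2) gives $\rho_n=o_P(1)$. Condition (B4) gives $(P_n-P)D_n=o_P(1)$. The theorem follows from (S2). ∎

## S4. Proof of Theorem 3

We use Lemma 19.24 of van der Vaart (1998): if random functions $h_n$ take values in a $P$-Donsker class and $\|h_n-h\|=o_P(1)$ for some $h\in L^2(P)$, then $(P_n-P)(h_n-h)=o_P(n^{-1/2})$.

By (B3) and (C2), this applies to $D_n$ and $D_\ell$, after changing $D_n$ on an event of vanishing probability. Together with (C1), it turns (S2) into (4). If $\kappa_n=0$ and $D_\ell=D_P$, then $PD_P=0$ and the central limit theorem give (5). ∎

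## S5. Assumptions of the theorems

This section is not used in the proofs. It shows that none of the conditions made explicit in Section 2.3 can be deleted.

Take $a=1$ and start from the following law. The variables $A$ and $\Delta$ are fair Bernoulli variables, $X$ and $M$ are uniform on $(0,1)$, and $W$ is a fair random sign, all independent. Set $Z=AW$ and $Y=0$. Then $\pi=1/2$, $\bar\pi=1/4$, $f=g=1$ and $D_P=0$.

All estimates below are nonrandom. Unless stated otherwise, $\pi_n,\bar\pi_n,f_n,g_n,\mu_n$ and a working law $H_n$ equal their true values, and $\zeta_n,\eta_n,\xi_n$ are computed from them by integration. Put $\gamma=n^{-2/5}$ and $\delta=n^{-3/5}$. Each bias $P\phi_n-\theta$ is read from Lemma 1.

**(a) The bound $1\le C\pi f$.** Give $M$ the density $3m^2$. Take $f_n=1$, $g_n=(1-\gamma)g+1\{m<\gamma\}$, $\mu_n=z1\{m<\gamma\}$, and $H_n$ with mean $1/2$. The bias is $-(\gamma-\gamma^4)/2$.

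**(b) The bound $g\le C\pi f$.** Give $M$ the density $\frac23m^{-1/3}$ when $A=0$. Take $\mu_n=z^21\{m<\delta\}$ and $f_n=1+z^2(1\{m<\delta\}-\delta)$. The bias is $\gamma(1-\delta)/(2-\delta)$.

**(c) The bound $|\eta|\le C$.** Let $Y=X^{-1/3}M$. For $x<\delta$, take $g_n=2m$ and $\bar\pi_n=1/8$. The bias is $-\gamma/4$.

**(d) Compatibility.** Take $\zeta_n=\gamma$ and leave every other estimate exact. The bias is $\gamma$.

In (a)–(d), $\rho_n=O(\delta)=o(n^{-1/2})$ and $\|D_n-D_P\|=o_P(1)$. However, $\theta_n^+=P\phi_n+O_P(n^{-1/2})$ and $n^{1/2}\gamma\to\infty$, so (5) fails.

**(e) The limit $D_\ell=D_P$.** Take $\mu_n=m-1/2$. Then $\rho_n=0$ and $D_n=\phi_n=(4J-2I)(M-1/2)$. The estimator has positive asymptotic variance although $D_P=0$, so (5) fails.

**(f) The $O_P(1)$ clause of (B2).** Take $g_n=n1\{m<1/n\}$, $f_n=(1+g_n)/2$, $\mu_n=z1\{m<1/n\}$, and $H_n$ with mean $1/2$. The errors marked in (B2.3) tend to zero, and $D_n\to2I(Z-1/2)-2J$ in $L^2(P)$. The bias is $-(1-1/n)/2$, so the estimator is inconsistent.

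Every example satisfies (A1), (B1) and (B3). In each, $D_n$ is a linear combination, of bounded length and with bounded coefficients, of functions $v1\{M<s\}$ and $v1\{X<s\}$, with probability tending to one. Here $0\le s\le1$ and $v$ ranges over a finite subset of $L^2(P)$. This class has polynomial $L^2(P)$ bracketing numbers and is therefore Donsker (van der Vaart, 1998, Theorem 19.5). Hence (B4) and (C2) hold as well.
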